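# Consistency of Extended Baum-Welch convex hull classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex hull sparse representation classifies a test vector by writing it as a convex combination of training exemplars, with weights computed by the Extended Baum-Welch (EBW) recursion. We ask whether its error approaches the Bayes error as the training set grows. We treat two classes, unit-length features and the quadratic objective on the simplex, with the whole training set as dictionary and a uniform start.

The answer has a sharp threshold in the smoothness of the set that carries the data. The classifier is consistent for all densities on $C^{1,1}$ manifolds of dimension at most $d$, with arbitrary class posteriors, if and only if the total EBW step length $T_n$ satisfies $T_n\to\infty$ and $T_n=o(n^{4/d})$. In contrast, for every $\alpha<1$ there is a noiseless problem on a $C^{1,\alpha}$ curve, in a finite dimension depending on $\alpha$, on which the error eventually exceeds 99%. This holds for every stopping rule whose total step length tends to infinity, and also for the exact optimum.

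On compact $C^{1,1}$ manifolds without boundary, with a density bounded above and below, early stopping also gives the minimax rate for posteriors of smoothness up to two.

**Index Terms:** EBW, sparse representation, convex hull, consistency, early stopping

## 1. Introduction

The EBW recursion originated in discriminative training of discrete distributions [1] and was later generalized to the Line Search A-Function (LSAF) method [2]. Kanevsky, Nahamoo, Sainath and Ramabhadran [3] studied its limit points and applied it to the convex hull classifier of [4], a relative of sparse representation classification [5]. Their TIMIT results came from stopping after 4 to 15 iterations, a number tuned on a development set.

Much more is now known about convergence of related iterations (see, for example, [6]). That theory concerns a fixed objective. It does not say whether the classifier learns the right decision, or when the iteration should stop.

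For nearest neighbours the corresponding question has a classical answer. Stone [7] proved that the $k$-nearest neighbour rule is consistent for every distribution in finite dimension when $k\to\infty$ and $k/n\to0$. This can fail in infinite dimension [8].

For representation methods the closest results are the following.

- Shen et al. [9] prove consistency of sparse representation classification under a latent subspace model.
- Belkin, Hsu and Mitra [10] analyse exact simplicial interpolation under regularity assumptions. Its limiting error approaches the Bayes error as the dimension grows.
- Gupta, Gray and Olshen [11] prove consistency for convex weights with an explicit entropy penalty on preselected neighbours.
- Positive weights that correct a first moment appear in kernel smoothing [12, 13], and local polynomials adapt to unknown smooth manifolds [14].

None of these results covers the EBW iterate, which has no penalty, bandwidth or preselected neighbourhood.

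In this paper we find the exact range of stopping times for which EBW is consistent on $C^{1,1}$ manifolds. We then show that the analogue of Stone's theorem is false for this classifier, already on $C^{1,\alpha}$ curves. To our knowledge both results are new. We also obtain rates, and a polynomial advantage over nearest neighbours on an explicit problem.

Section 2 defines the classifier and Section 3 the recursion. Section 4 states the positive results and outlines their proof. Section 5 constructs the counterexample, Section 6 compares with nearest neighbours, and Section 7 concludes. Complete proofs are in the Appendix.

## 2. Convex hull classifier

### 2.1. Definition

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X$ on the unit sphere of $\mathbb R^m$ and $Y\in\{0,1\}$. Let $\mu$ be the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$. Put $H=[X_1,\dots,X_n]$ and let $S$ be the probability simplex in $\mathbb R^n$. For a query $x$ on the sphere, consider

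$$\text{maximize } f(\beta)=-\tfrac12|r|^2,\qquad r=x-H\beta,\qquad \beta\in S. \tag{1}$$

This is the quadratic part of the objective in [3], with $q=1$ and identity covariance. Given $\beta$, the classifier computes the vote

$$\hat\eta(x)=\sum_j\beta_jY_j$$

and decides 1 when $\hat\eta(x)>1/2$. It is *consistent* if its error probability tends to the Bayes error. The difference between the two is the *excess error*.

Since all vectors have unit length, every $\beta\in S$ satisfies

$$\sum_j\beta_j|X_j-x|^2=2\,x\cdot r\le2|r|. \tag{2}$$

So a small residual forces the weights to be local.

One may instead choose the class with the smaller residual, as in [5]. If $A_y=\sum_{j:Y_j=y}\beta_jX_j$, then

$$|x-A_0|^2-|x-A_1|^2=(A_1-A_0)\cdot(x+r).$$

By (2) this differs from $2\hat\eta-1$ by at most $2|r|$. The residual bounds in our proofs therefore give the sufficiency part of Theorem 1, and the error bounds of Theorems 2 and 3, for that rule as well.

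### 2.2. Distributions on manifolds

Let $1\le d\le m-1$. A *piece of dimension $d'$* is the image of a finite absolutely continuous measure on an open ball of $\mathbb R^{d'}$ under a bi-Lipschitz map into the sphere that has a Lipschitz derivative.

Let $\mathcal P_d$ consist of all laws of $(X,Y)$ for which $\mu$ is a countable sum of pieces of dimensions between 1 and $d$. The pieces may cross, their densities need not be bounded or continuous, and $\eta$ is any measurable function. In particular, $\mathcal P_{m-1}$ contains every problem in which $X$ has a density on the sphere.

## 3. Discrete EBW

Start from $\beta^0_j=1/n$ and write $r_t=x-H\beta^t$. The EBW recursion for (1) is

$$\beta_j^{t+1}=\beta_j^t\,\frac{D_t+X_j\cdot r_t}{D_t+H\beta^t\cdot r_t}. \tag{3}$$

Throughout, $D_t\ge8$. In the LSAF interpretation [3], $1/D_t$ plays the role of a step length. Define

$$\tau_t=\sum_{i<t}\frac1{D_i},\qquad \Lambda_t=\sum_{i<t}\frac{|r_i|}{D_i},\qquad W_t=\sum_{i<t}\frac{|r_i|^2}{D_i}. \tag{4}$$

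We call $\tau_t$ the *time*. To *stop at time $T$* means to use the first iterate with $\tau_t\ge T$, which we assume exists. Its time is at most $T+1/8$. In Theorems 1 and 2 the constants $D_t$ may depend on $x$ and on the exemplars, but not on the labels.

Multiplying the updates gives

$$n\beta_j^t=e^{g_t(X_j)},\qquad g_t(y)=\sum_{i<t}\log\frac{D_i+y\cdot r_i}{D_i+H\beta^i\cdot r_i}\quad(|y|\le1). \tag{5}$$

We put $V_t=g_t(x)$. This is the logarithm of the factor by which the weight of an exemplar located at the query would have grown.

## 4. Outline of consistency proof

**Theorem 1.** *Stop (3) at a deterministic time $T_n\ge1$. The classifier is consistent for every distribution in $\mathcal P_d$ if and only if*

$$T_n\to\infty\qquad\text{and}\qquad T_n/n^{4/d}\to0. \tag{6}$$

*Under (6), at almost every query on a piece of dimension $d'$, the stopped iterate satisfies*

$$|r_t|^2=O_P(1/T_n),\qquad W_t=\frac{d'}4\log T_n+O_P(1). \tag{7}$$

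Thus the accumulated squared residual measures the local dimension of the data.

For $0<p\le1$, call $\eta$ *$p$-smooth* if it is $p$-Hölder. For $1<p\le2$, require an extension to $\mathbb R^m$ whose gradient is bounded and $(p-1)$-Hölder.

**Theorem 2.** *Let $\mu$ have a measurable density, bounded above and away from zero, on a compact $d$-dimensional $C^{1,1}$ submanifold of the sphere without boundary. Let $\eta$ be $p$-smooth, with $0<p\le2$. Stop at time $T_n=n^{4/(2p+d)}$. Then at every point $x$ of the manifold*

$$E(\hat\eta(x)-\eta(x))^2\le Cn^{-2p/(2p+d)}.$$

*If also $\mu\{0<|\eta-1/2|\le v\}\le C_0v^a$ for some $a\ge0$ and all $v>0$, then the excess error is at most $Cn^{-p(1+a)/(2p+d)}$. The constant $C$ depends only on the manifold and the constants in the assumptions.*

The first rate is Stone's minimax regression rate [15]. The second is the rate identified by Audibert and Tsybakov [16] under their strong density assumption.

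Both proofs rest on two estimates for $V_t$.

1. The vector $\nabla g_t(x)$ evolves like a gradient method. Comparison with Gaussian weights of width $T^{-1/4}$ gives $V_t\ge(d'/4)\log T-C$.
2. Along a $C^{1,1}$ manifold, $g_t$ cannot fall quickly on all sides of $x$. This gives $V_t\le(d'/4)\log T+C+C\Lambda_t/\sqrt T$.

The increments of $V_t$ control the squared residuals, and so they control $\Lambda_t$. The two estimates therefore close. They show that the EBW weights stay within bounded relative entropy of Gaussian weights, while their centre lies within $O(T^{-1/2})$ of the query. The first fact gives consistency. The second removes the first-order bias without any smoothness of the density.

## 5. EBW method for rough curves

**Theorem 3.** *Let $0<\alpha<1$ and $\delta>0$. There are a dimension $m$, depending only on $\alpha$, and a distribution with the following properties.*

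1. *$X$ has a continuous positive density on a compact $C^{1,\alpha}$ arc in the unit sphere of $\mathbb R^m$.*
2. *$Y$ is a function of $X$, and $P(Y=0)\ge1-\delta$.*
3. *For every $\varepsilon>0$ there are $T$ and $n_0$ such that the following holds for $n\ge n_0$ and every query $x$ of class 0. With probability at least $1-\varepsilon$,*
$$\hat\eta(x)\ge1-\varepsilon$$
*simultaneously for all choices of the $D_t\ge8$, all iterates with $\tau_t\ge T$, and all exact solutions of (1).*

The Bayes error here is zero. Yet the error probability has lower limit at least $1-\delta$ under every stopping rule whose time tends to infinity in probability, even a rule that depends on the query and the labels. Together with Theorem 1, this shows that no deterministic sequence of stopping times is consistent for all distributions in all dimensions.

The mechanism is a cone. Most of the mass lies on a ring of points on different extreme rays. A little lies at the apex, and a little at distant anchors on the same rays. To represent a ring point accurately, the weights must stay on its ray. On that one ray the apex outnumbers the ring, and the anchor prevents the weights from avoiding the apex. We repeat this configuration at all scales along a curve.

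**Construction.** Fix $0<b<1-\alpha$ and $B=\lceil31/b\rceil$. For $k\ge k_0$, with $k_0$ large, put

$$\ell_k=2^{-k^3},\qquad L_k=2^{k^2},\qquad \Delta_k=\ell_k^{2-b},\qquad \xi_k=\frac1{k^2L_k}.$$

The vectors

$$u_{k,l}=\big(\cos(2\pi l/L_k),\ \sin(2\pi l/L_k),\ 1\big),\qquad 1\le l\le L_k,$$

lie on extreme rays of the cone $\mathcal K=\{(v,w)\in\mathbb R^2\times\mathbb R:|v|\le w\}$.

Define a 1-periodic map $F_k:\mathbb R\to\mathcal K$ by dividing $[0,1]$ into the following intervals, each followed by a gap of length $\xi_k$:

- one *base* interval of length $k^{-2}$, on which $F_k=0$;
- $L_k$ *anchor* intervals of length $\xi_k$, with $F_k=L_ku_{k,l}$ on the $l$-th;
- $L_k$ *ring* intervals sharing the remaining length equally, with $F_k=u_{k,l}$ on the $l$-th.

On each gap, interpolate along a line segment using a fixed smooth step function. Then

$$|F_k|\le2L_k,\qquad |F_k'|\le Ck^2L_k^2,\qquad |F_k''|\le Ck^4L_k^3.$$

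Let $\varphi_k(s)\in(\mathbb R^3)^B$ equal $\Delta_kF_k(s/\ell_k)$ in block $k\bmod B$ and zero in the other blocks. Set

$$\varphi=\sum_{k\ge k_0}\varphi_k,\qquad z(s)=(s,\varphi(s)),\qquad \Psi(z)=\Big(\frac z2,\sqrt{1-|z|^2/4}\Big).$$

The $C^{1,\alpha}$ norm of $\varphi_k$ is at most $Ck^4L_k^3\ell_k^{1-\alpha-b}$, which is summable. So $\varphi\in C^{1,\alpha}$, and $|\varphi|,|\varphi'|\le1$ for large $k_0$. Let $X=\Psi(z(s))$ with $s$ uniform on $[0,1]$. This gives property 1 with $m=3B+2$.

Let $G$ be the set of $s\in[0,1]$ such that, at every level $k$, the point $s/\ell_k \bmod 1$ lies in a ring interval at distance at least $\xi_k$ from its ends. Write $l_k(s)$ for the index of that interval. Put $Y=0$ on $G$ and $Y=1$ elsewhere. Level $k$ excludes measure at most $7/k^2$, so property 2 holds for large $k_0$. Property 3 is proved in the Appendix.

## 6. Comparison with nearest neighbours

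On the distribution of Theorem 3, nearest neighbours are consistent by [7]. On a simple problem with a jump in the density, the comparison is reversed.

**Corollary 1.** *On the unit sphere of $\mathbb R^{d+1}$, let $\mu$ have density proportional to $1+\mathbf 1\{y_1>0\}$ and let $\eta(y)=1/2+y_1/4$. EBW stopped at time $n^{4/(d+4)}$ has excess error at most $Cn^{-4/(d+4)}$. For every $1\le k\le n$, the $k$-nearest neighbour rule has excess error at least $cn^{-2/(d+2)}$. Here $c,C>0$ depend only on $d$.*

## 7. Conclusions

We showed that early-stopped EBW gives a consistent convex hull classifier for densities on $C^{1,1}$ manifolds, and we determined the admissible stopping times exactly. Consistency does not extend to $C^{1,\alpha}$ manifolds for any $\alpha<1$: there the classifier can give almost all of its weight to the wrong class, however accurately (1) is solved.

The results concern unit-length features and the full dictionary. They do not cover the Gaussian mixture term, the fractional norms or the 200-exemplar dictionaries used in [3]. The ambient dimension of the counterexample grows as $\alpha\to1$.

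## 9. Appendix: Consistency proofs

We write $\mathrm{KL}$ for relative entropy. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *For every run of (3):*

*(a) $|r_t|$ is nonincreasing.*

*(b) On the unit ball, $g_t$ is concave, $|\nabla g_t|\le2\Lambda_t$ and $\|\nabla^2g_t\|\le\Lambda_t$.*

*(c) $V_{t+1}-V_t\ge|r_t|^2/(2D_t)$, and $\big|V_{t+1}-V_t-|r_t|^2/D_t\big|\le C|r_t|^3/D_t$.*

**Proof** Since $|r_t|\le2$, we have $3D_t/4\le D_t+y\cdot r_t\le5D_t/4$ for $|y|\le1$. Put $a_t=1/(D_t+H\beta^t\cdot r_t)\le1/6$.

Let $\Sigma_t$ be the covariance matrix of the exemplars under $\beta^t$. Then $0\preceq\Sigma_t\preceq I$, and (3) gives $r_{t+1}=(I-a_t\Sigma_t)r_t$. This proves (a). Part (b) follows by differentiating (5).

For (c), we have $V_{t+1}-V_t=\log(1+v)$ with $v=a_t|r_t|^2\le2/3$. Now use $v-v^2/2\le\log(1+v)\le v$, together with $a_t\ge4/(5D_t)$ and $|a_t-1/D_t|\le2|r_t|/D_t^2$. ∎

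The next lemma adapts two standard potential arguments, those for multiplicative updates and for gradient methods [17].

**Lemma 2.** *(a) We have $\Lambda_t^2\le\tau_tW_t$ and $\tau_t|r_t|^2\le W_t$. For every $\beta^*\in S$,*

$$W_t\le4\,\mathrm{KL}(\beta^*\|\beta^0)+36\,\tau_t|x-H\beta^*|^2. \tag{8}$$

*(b) For $\lambda>0$ put*

$$Z=\frac1n\sum_je^{-\lambda|X_j-x|^2/2},\qquad \pi_j=\frac{e^{-\lambda|X_j-x|^2/2}}{nZ},\qquad U=-\log Z.$$

*Then for $t\ge1$,*

$$V_t\ge U-\frac{\lambda^2}{\tau_t}-1,\qquad \mathrm{KL}(\beta^t\|\pi)\le V_t-U+(\lambda+2\Lambda_t)|r_t|. \tag{9}$$

**Proof** (a) The first two inequalities follow from Cauchy-Schwarz and Lemma 1(a). Put $\rho=|x-H\beta^*|$. By Taylor's formula, Lemma 1(b), and (2) applied to $\beta^*$,

$$\mathrm{KL}(\beta^*\|\beta^0)-\mathrm{KL}(\beta^*\|\beta^t)=\sum_j\beta_j^*g_t(X_j)\ge V_t-3\Lambda_t\rho.$$

Since $V_t\ge W_t/2$ and $3\Lambda_t\rho\le W_t/4+9\tau_t\rho^2$, we obtain (8).

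(b) Put $\theta_i=\nabla g_i(x)$. Concavity and (2) give

$$0\le\mathrm{KL}(\beta^i\|\pi)=\sum_j\beta^i_jg_i(X_j)+\lambda\,x\cdot r_i-U\le V_i-U+(\lambda x-\theta_i)\cdot r_i.$$

This yields the second inequality of (9).

Next, $\theta_0=0$ and $\theta_{i+1}=\theta_i+\gamma_ir_i$, where $\gamma_i=1/(D_i+x\cdot r_i)$ lies in $[4/(5D_i),1/D_i]$. For $i<t$ we have $V_i\le V_t$, and hence

$$2\gamma_i(U-V_t)\le|\lambda x-\theta_i|^2-|\lambda x-\theta_{i+1}|^2+\gamma_i^2|r_i|^2.$$

The right sides sum to at most $\lambda^2+\tau_t/2$, while $\sum_{i<t}\gamma_i\ge4\tau_t/5$. The first inequality follows. ∎

Let $K\ge1$ and $0<h\le1$. Call the sample *$(K,d',h)$-regular* at a point $y$ if there is a map $\phi$ from the unit ball of $\mathbb R^{d'}$ into the sphere, with $\phi(0)=y$ and with derivative bounded by $K$ and $K$-Lipschitz, such that for every $\rho\in[h,1]$:

- **(R1)** At most $Kn\rho^{d'}$ exemplars lie within distance $\rho$ of $y$.
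- **(R2)** For every orthant $O$, at least $n\rho^{d'}/K$ exemplars lie in $\phi(O_\rho)$, where $O_\rho=\{u\in O:|u|\le\rho\}$.

In Lemmas 3 and 4, constants depend only on $K$ and $d'$.

**Lemma 3.** *If the sample is $(K,d',h)$-regular at $y$, then for every query, every $t$ and every $\rho\in[h,1]$,*

$$g_t(y)\le d'\log(1/\rho)+C+C\Lambda_t\rho^2.$$

**Proof** The gradient of $g_t\circ\phi$ is $C\Lambda_t$-Lipschitz. Its linear term at 0 is nonnegative on some orthant. By (R2), at least $n\rho^{d'}/K$ exemplars therefore satisfy $g_t(X_j)\ge g_t(y)-C\Lambda_t\rho^2$. The claim follows from $\sum_je^{g_t(X_j)}=n$. ∎

**Lemma 4.** *Let the sample be $(K,d',h)$-regular at the query $x$. Stop at time $T\in[1,h^{-4}]$, and take $\lambda=\sqrt T$ in Lemma 2(b). Then*

$$\Lambda_t\le C\sqrt T,\qquad |r_t|\le C/\sqrt T,\qquad \mathrm{KL}(\beta^t\|\pi)\le C.$$

*Each of $U$, $V_t$ and $W_t$ differs from $(d'/4)\log T$ by at most $C$.*

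**Proof** Write $V(T),W(T),\Lambda(T),r(T)$ for the values at the iterate stopped at time $T$. Put $\rho=T^{-1/4}$ and $y(T)=\Lambda(T)/\sqrt T$.

Summing (R1) over shells gives $Z\le C\rho^{d'}$, and (R2) gives $Z\ge c\rho^{d'}$. This proves the claim about $U$. Lemmas 2(b) and 3 now give

$$\frac{d'}4\log T-C\le V(T)\le\frac{d'}4\log T+C+Cy(T). \tag{10}$$

For $T\ge2$, apply the lower bound at $T/2$ and the upper bound at $T$. By Lemma 1(c),

$$W(T)-W(T/2)\le C(1+y(T)). \tag{11}$$

The time elapsed between these two iterates lies between $T/4$ and $T$. Cauchy-Schwarz gives

$$y(T)\le\frac{y(T/2)}{\sqrt2}+C\sqrt{1+y(T)}\le\frac{y(T/2)}{\sqrt2}+\frac{y(T)}8+C.$$

Thus $y(T)\le0.81\,y(T/2)+C$. Since $y\le5$ on $[1,2]$, we get $y(T)\le C$ throughout.

The claim about $V$ now follows from (10). Inequality (11) and Lemma 1(a) give $|r(T)|^2\le C/T$, and (9) gives the entropy bound.

Finally, by Lemma 1(c) and (11), the iterations between times $T'/2$ and $T'$ contribute at most $C/\sqrt{T'}$ to $|V-W|$. Sum this over those $T'=T,T/2,\dots$ that are at least 2. The remaining initial iterations contribute $O(1)$. This proves the claim about $W$. ∎

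**Lemma 5.** *Suppose $\phi(0)=y$, and the derivative of $\phi$ is bounded by $K_0\ge1$ and $K_0$-Lipschitz. Suppose that for all $0<\rho\le1$ and all orthants $O$,*

$$\mu(B(y,\rho))\le K_0\rho^{d'},\qquad \mu(\phi(O_\rho))\ge\rho^{d'}/K_0.$$

*Then the sample is $(2^{d'+1}K_0,d',h)$-regular at $y$, except with probability at most $C\exp(-cnh^{d'})$. The constants depend only on $K_0$ and $d'$.*

**Proof** We may assume $nh^{d'}\ge1$. At each dyadic radius $\rho\in[h/2,1]$, Chernoff's bound shows that the empirical measure satisfies both inequalities with $2K_0$ in place of $K_0$, except with probability $C\exp(-cn\rho^{d'})$. Sum over these radii, and compare every other radius with its dyadic neighbours. ∎

### Proof of Theorem 1

*Sufficiency.* We use two forms of the differentiation theorem [18, Ch. 2]. For finite Borel measures $\mu,\nu$ on $\mathbb R^m$, the ratio $\mu(B(x,\rho))/\nu(B(x,\rho))$ has a finite limit as $\rho\to0$ for $\nu$-almost every $x$. Also, the $\mu$-average of $|\eta-\eta(x)|$ over $B(x,\rho)$ tends to zero for $\mu$-almost every $x$.

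Let $\nu$ be a piece of $\mu$ of dimension $d'$. For $\nu$-almost every $x$ both statements hold, and the preimage of $x$ is a Lebesgue point at which the density is positive. Fix such an $x$. Restrict the parametrization to a small ball about the preimage and rescale it. The hypotheses of Lemma 5 then hold with some $K_0=K_0(x)$.

Put $h=T_n^{-1/4}$. By (6), $h\to0$ and $nh^{d'}\to\infty$. So Lemma 4 applies with probability tending to one, which proves (7).

On this event $Z\ge ch^{d'}$. Grouping indices into a set $J$ and its complement gives

$$\beta^t(J)\log\frac1{\pi(J)}\le\mathrm{KL}(\beta^t\|\pi)+\log2\le C. \tag{12}$$

Since $\max_j\pi_j\le C/(nh^{d'})\to0$, inequality (12) shows that $\max_j\beta_j^t\to0$ in probability.

Fix $\varepsilon>0$. Let $A=\{y:|\eta(y)-\eta(x)|>\varepsilon\}$ and $J=\{j:X_j\in A\}$. Then

$$E[Z\,\pi(J)]=\int_0^\infty\mu\big(A\cap B(x,hv)\big)\,v\,e^{-v^2/2}\,dv=o(h^{d'})$$

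by dominated convergence. Hence $\pi(J)\to0$ in probability, and by (12) so does $\beta^t(J)$. It follows that $\sum_j\beta_j^t\eta(X_j)\to\eta(x)$ in probability.

Given the exemplars, the variance of $\hat\eta(x)$ is at most $\max_j\beta^t_j$. Therefore $E|\hat\eta(X)-\eta(X)|\to0$ by bounded convergence. The excess error is at most twice this quantity.

*Necessity.* Let $\mu$ be uniform on a great $d$-sphere.

Suppose first that $T_n\le T$ along a subsequence. Then $\Lambda_t\le2(T+1)$, and Lemma 1(b) gives $n\beta_j^t\le M:=e^{8(T+1)}$. Let class 1 be a cap of mass $1/(4M)$. With probability tending to one along the subsequence, no query is assigned to class 1. The Bayes error is zero, so consistency fails.

Suppose next that $T_n\ge c_0n^{4/d}$ along a subsequence. Take $\eta\equiv3/4$ and $T'=c_1n^{4/d}$, with $c_1\le c_0$ small. By Lemmas 5, 4 and 1(a), with probability at least $3/4$,

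$$|r(T_n)|\le|r(T')|\le Cn^{-2/d}.$$

By (2), at least $3/4$ of the weight then lies within distance $Cn^{-1/d}$ of $x$. For a suitable constant $N$, that ball contains at most $N$ exemplars with probability at least $3/4$. Given the exemplars, their labels are then all 0 with probability at least $4^{-N}$. The excess error thus stays bounded away from zero. ∎

### Proof of Theorem 2

Put $h=T_n^{-1/4}$, so that $nh^d=h^{-2p}$. The hypotheses of Lemma 5 hold at every point of the manifold with a common $K_0$. Apply the lemma at $x$. Apply it also at each $X_j$, to the other $n-1$ exemplars. Outside an event of probability $Cn\exp(-ch^{-2p})$, the sample is $(K,d,h)$-regular at all these points.

Lemma 4 then gives $\Lambda_t\le Ch^{-2}$ and $|r_t|\le Ch^2$. Lemma 3 at $y=X_j$ gives

$$\max_j\beta_j^t\le\frac{C}{nh^d}=Ch^{2p}.$$

By smoothness, Jensen's inequality and (2),

$$\Big|\sum_j\beta_j^t\eta(X_j)-\eta(x)\Big|\le C|r_t|+C|r_t|^{p/2}\le Ch^p.$$

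Hoeffding's inequality, applied conditionally on the exemplars, now gives for all $v>0$

$$P\big(|\hat\eta(x)-\eta(x)|\ge v\big)\le Ce^{-cv^2h^{-2p}}+Cne^{-ch^{-2p}}. \tag{13}$$

The last term decays faster than every power of $n$. Integrating over $v\le1$ proves the squared error bound.

The excess error is at most the integral of $2|\eta-1/2|$ times the bound (13) at $v=|\eta-1/2|$. Split the integral into the set $\{|\eta-1/2|\le h^p\}$ and the sets $\{2^{i-1}h^p<|\eta-1/2|\le2^ih^p\}$, $i\ge1$. The margin condition bounds the sum by $Ch^{p(1+a)}$. ∎

### Proof of Theorem 3

Fix $s_0\in G$ and $x=\Psi(z(s_0))$. Let $s_j$ be the parameter of $X_j$, and put $z_j=z(s_j)$ for $0\le j\le n$. Take a large level $k>k_0+B$ and write $\ell=\ell_k$, $L=L_k$. Constants below do not depend on $k$, $n$ or $s_0$, and $o(1)$ refers to $k\to\infty$. For each fixed integer $i$,

$$\ell_{k+i}=\ell L^{-3i+o(1)},\qquad L_{k+i}=L^{1+o(1)}. \tag{14}$$

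*Step 1: the sample.* A *cell* is an interval $[j\ell,(j+1)\ell]\subset[0,1]$ with $j$ an integer. Call a parameter $s$

- a *base point* if it lies in a base interval at all levels $k,\dots,2k$;
- an *$(i,l)$-anchor* if it lies in the $l$-th anchor interval at a level $i\in[k,2k]$, and in a base interval at the other levels of this range;
- a *twin* if $s\in G$, $|s-s_0|\le\ell L^4$, and $l_i(s)=l_i(s_0)$ for $k\le i\le k+13$.

In the variable $s$, every level-$i$ interval has length at least $\xi_i\ell_i\ge4\ell_{i+1}$. So full periods of level $i+1$ fill at least half of it, and it is covered by full periods of at most twice its length.

It follows that base points occupy a fraction at least $\prod_{i=k}^{2k}(2i^2)^{-1}=L^{-o(1)}$ of every cell. Since $L_i\le L^4$ for $i\le2k$, anchors of each type occupy a fraction at least $L^{-4-o(1)}$. Twins have total measure at most $C\ell L^{-10}$.

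Let $k_n$ be the largest level with $n\ell_{k_n}\ge L_{k_n}^5$. For $k\le k_n$, let $\mathcal E_k$ be the event that:

- every cell contains at least $n\ell/L$ base exemplars, and at least $n\ell/L^5$ anchor exemplars of each type;
- at most $n\ell L^{-9}$ exemplars are twins.

The first item consists of $2^{O(k^3)}$ conditions. By Chernoff's bound each fails with probability at most $\exp(-L^{1-o(1)})$. Markov's inequality handles the second item. Hence

$$P(\mathcal E_k)\ge1-C/L. \tag{15}$$

For $s\in G$, its *flanks* are the second cell to the left and the second cell to the right of a cell containing $s$. Their points are at distance between $\ell$ and $3\ell$ from $s$. By the margins in the definition of $G$, the interval $[s-3\ell,s+3\ell]$ lies in $[0,1]$, and every $\varphi_i$ with $i<k$ is constant on it. Also $\sum_{i>2k}|\varphi_i|\le\ell^2$ everywhere.

Assume $\mathcal E_k$ in Steps 2 to 4.

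*Step 2: the residual and $\Lambda_t$.* We build a comparison vector $\beta^*$. For each $i\in[k,2k]$, spread mass $1/L_i$ uniformly over the $(i,l_i(s_0))$-anchors in the right flank of $s_0$. These masses total at most $(k+1)/L\le1/4$. Spread the remaining mass over the base exemplars of the two flanks, uniformly within each, in proportions that make $\sum_j\beta_j^*s_j=s_0$.

Under $\beta^*$, the mean of $\varphi_i$ equals $\varphi_i(s_0)$ for every $i\le2k$. So the mean of $z_j$ is $z_0+O(\ell^2)$. All points used lie within $C\ell$ of $z_0$, and $\Psi$ is smooth. Hence

$$|x-H\beta^*|\le C\ell^2,\qquad \mathrm{KL}(\beta^*\|\beta^0)\le\log(L^5/\ell)\le Ck^3.$$

Put $\sigma_k=\ell_k^{-4}/L_k$. By (8), $W_t\le Ck^3$ whenever $\tau_t\le\sigma_k$. Lemma 2(a) gives

$$\Lambda_t\le\ell^{-2}\qquad\text{if }\tau_t\le\sigma_k. \tag{16}$$

The iterate stopped at time $\sigma_{k-1}$ has $|r|^2\le Ck^3/\sigma_{k-1}=\ell^4L^{13+o(1)}$. By Lemma 1(a),

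$$|r_t|\le\ell^2L^7\qquad\text{if }\tau_t\ge\sigma_{k-1}. \tag{17}$$

Every exact solution of (1) also has $|r|\le\ell^2L^7$, by comparison with $\beta^*$.

*Step 3: if $\beta\in S$ has $|r|\le\ell^2L^7$, then the class 0 exemplars that are not twins have total weight at most $C/L$.*

Since $|X_j-x|\ge|s_j-s_0|/2$, identity (2) gives

$$\sum_j\beta_j(s_j-s_0)^2\le8|r|. \tag{18}$$

So the exemplars with $|s_j-s_0|>\ell L^4$ have weight at most $8/L$.

Fix $i\in[k,k+13]$, and let $w_i$ be the weight of the class 0 exemplars with $l_i(s_j)\ne l_i(s_0)$. Write $u_{i,l_i(s_0)}=(v_0,1)$. Let $\omega$ be the linear functional that acts on block $i\bmod B$ by $(v,w)\mapsto w-v\cdot v_0$ and vanishes on all other coordinates. We consider the levels in this block in three groups.

- At level $i$, we have $\omega(\varphi_i)\ge0$ everywhere and $\omega(\varphi_i(s_0))=0$. On the exemplars counted by $w_i$, we have $\omega(\varphi_i)\ge\Delta_i(1-\cos(2\pi/L_i))\ge8\Delta_i/L_i^2$.
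- The levels above $i$ contribute a nonnegative amount at every exemplar, and at most $4\Delta_{i+B}$ at $s_0$.
- The contribution of the levels below $i$ has zero derivative at $s_0$. Its second derivative is bounded by some $\kappa=\ell_{i-B}^{-b}L^{3+o(1)}\ge1$.

Combining these with (18),

$$3|r|\ge\sum_j\beta_j\,\omega(z_j-z_0)\ge\frac{8\Delta_i}{L_i^2}\,w_i-4\Delta_{i+B}-4\kappa|r|.$$

By (14) and $bB\ge31$,

$$\frac{\kappa|r|}{\Delta_i}\le L^{10+o(1)}\Big(\frac{\ell}{\ell_i}\Big)^2\Big(\frac{\ell_i}{\ell_{i-B}}\Big)^b\le L^{88-3bB+o(1)}\le L^{-5+o(1)}.$$

Also $\Delta_{i+B}/\Delta_i\le L^{-3B+o(1)}$. Thus $w_i\le L^{-3+o(1)}$. Summing over the fourteen values of $i$ proves the claim.

*Step 4: if $\Lambda_t\le\ell^{-2}$, then every class 0 exemplar has $\beta_j^t\le CL/(n\ell)$.*

By Lemma 1(b), the first and second derivatives of $g_t\circ\Psi$ are bounded by $C\ell^{-2}$ on $\{|z|\le\sqrt2\}$. Write its gradient at $z_j$ as $(a,\theta)$, where $a$ is the component along $s$. Choose the flank of $s_j$ on which $a(s-s_j)\ge0$. For every exemplar $j'$ in that flank, Taylor's formula gives

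$$\log\frac{\beta_{j'}^t}{\beta_j^t}\ge\sum_{i=k}^{2k}\theta\cdot\big(\varphi_i(s_{j'})-\varphi_i(s_j)\big)-C. \tag{19}$$

Put $y_i=\theta\cdot\varphi_i(s_j)$ and $y=\sum_{i=k}^{2k}y_i$.

If $y\le1$, then (19) shows that each base exemplar in the flank has weight at least $c\beta_j^t$. There are at least $n\ell/L$ of them, so the claim holds.

If $y>1$, choose $i$ with $y_i\ge y/(k+1)$. For an $(i,l_i(s_j))$-anchor in the flank, the right side of (19) equals $L_iy_i-y-C$, which is at least $L/(k+1)-1-C$. There are at least $n\ell/L^5$ such anchors. Hence

$$\beta_j^t\le\frac{CL^5e^{-L/(k+1)}}{n\ell},$$

and the claim holds again.

*Step 5: all times.* Fix a large $k_1$, and let $n$ be so large that $k_n\ge k_1$. By (15), all the events $\mathcal E_k$ with $k_1\le k\le k_n$ hold with probability at least $1-C/L_{k_1}$. These events do not depend on the constants $D_t$. Consider any iterate with $\tau_t\ge\sigma_{k_1-1}$.

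Suppose $\sigma_{k-1}\le\tau_t\le\sigma_k$ for some $k\in[k_1,k_n]$. Then (16) and (17) both hold. By Steps 3 and 4, class 0 has total weight at most

$$\frac CL+n\ell L^{-9}\cdot\frac{CL}{n\ell}\le\frac C{L_{k_1}}.$$

Otherwise $\tau_t>\sigma_{k_n}$, and we take $k=k_n$. Maximality of $k_n$ and (14) give $n\ell\le L^{8+o(1)}$. Thus $n\ell L^{-9}<1$, and no exemplar is a twin. Step 3 alone then bounds the weight of class 0 by $C/L$. This case uses only the residual bound, so it also covers every exact solution of (1).

Choosing $k_1$ with $C/L_{k_1}\le\varepsilon$ and $T=\sigma_{k_1-1}$ proves property 3. ∎

### Proof of Corollary 1

The upper bound is Theorem 2 with $p=2$ and $a=1$.

For the lower bound, take a query with first coordinate $-u<0$, where $u$ is small. Let $\rho$ be the distance to its $(k+1)$-th neighbour, with $\rho=2$ if $k=n$. Given $\rho$, the $k$ nearest exemplars are distributed as independent draws from $\mu$ conditioned on the cap $B(x,\rho)$.

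The uniform average of $y_1$ over this cap is at least $-u$. The uniform average of $\max(y_1,0)$ is at least $c\rho-2u$, as one sees by rotating the centre of the cap to the equator. So the number of neighbours with label 1 is binomial, with success probability at least $1/2+c\rho-u$.

By Markov's inequality, $\rho\ge c(k/n)^{1/d}$ with probability at least $1/2$. Put

$$w=\max\{(k/n)^{1/d},\,k^{-1/2}\}\ge n^{-1/(d+2)}.$$

On that event, for $u\le cw$ with $c$ small, the success probability is at least $1/2-1/(4\sqrt k)$. The probability of a strict majority for class 1 is then bounded below uniformly in $k$: it is positive for each $k$, and the central limit theorem controls large $k$.

The Bayes decision at these queries is 0, and each wrong decision costs $u/2$. The excess error is therefore at least

$$c\int_0^{cw}u\,du\ge cn^{-2/(d+2)}.\qquad∎$$
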